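# The Sharp Gradient Growth Exponent for Deterministic Emulators of Chaotic Power Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive model of a chaotic system should reproduce long-time statistics, and its gradients should stay small over long rollouts. We determine how far these aims are compatible for deterministic models with a state of dimension $d\ge2$. Let $G(N)$ be the worst-case sensitivity of the first $N$ outputs to the initial state, over a compact invariant region whose points are joined by paths of bounded length. If the power spectrum of the output has an absolutely continuous part, then $G(N)^{d-1}\ge N/\log^2N$ for infinitely many $N$. Conversely, take any bounded stationary process with absolutely continuous spectrum. One fixed volume-preserving map of the $d$-torus, followed by a suitable decoder, approximates its finite-window statistics and, in total variation, its power spectrum. This model has $G(N)^{d-1}=O(N\log^4N)$, with a constant that depends on the decoder. The optimal growth exponent is therefore $1/(d-1)$, in particular for the Lorenz attractor. For $d\ge3$ the map is $C^{d-2}$ and is realized exactly by the hybridizable neural time integrator of Kinch et al. The construction is an existence result and gives no training guarantee.

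## 1 Introduction

Beyond a few Lyapunov times, a forecast of a chaotic system is judged by its statistics, commonly by its distribution of states and its power spectrum [3, 6]. Training such a model end to end requires differentiating through long rollouts. Kinch et al. [1] pursue statistical accuracy and stable gradients together, by placing a transformer inside a mixed finite element time integrator that acts on a learned latent state. They recover switching statistics of the Lorenz attractor and aim for gradients bounded independently of the rollout length. Their estimate, however, contains a factor $e^{cT/M}$, where $T$ is the final time and $M$ is the number of cells per rollout domain. It grows exponentially when a rollout is extended at a fixed step size. This leaves a basic question open: how slowly can the gradients of a statistically accurate model grow?

Earlier work on recurrent networks describes two extremes. Unitary and oscillator-based architectures control gradients by restricting the dynamics [4, 5]. Mikhaeil, Monfared and Durstewitz [2] showed that gradients grow exponentially when the latent dynamics has a chaotic attractor, and concluded that chaotic data call for modified training, such as teacher forcing [2, 3]. Their theorem assumes that the *model* is chaotic. It does not cover a nonchaotic latent system whose decoded output has the statistics of chaos.

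In ergodic theory, the closest result is due to Frączek and Polterovich [7]. They consider a bi-Lipschitz measure-preserving map of a compact metric space of box dimension $d$. If a nonconstant Lipschitz function has summable correlations, the Lipschitz constants of the iterates grow at least like $N^{1/d}$. This exponent is attained by the Rudin–Shapiro shift, which lives on a Cantor set. On manifolds, the classical skew products with Lebesgue spectrum have nonzero degree, so their derivatives grow linearly [8, 9]. Mixing and Lebesgue spectrum have also been obtained from Liouville frequencies [10, 11]. We know of no earlier diffeomorphism of a closed manifold with an absolutely continuous spectral component and a growth exponent below one.

Here we prove that the optimal exponent for deterministic models is $1/(d-1)$. Theorem 1 gives the lower bound for any model with a broadband spectral component, when sensitivity is measured over a compact invariant region that connects the states by paths of bounded length. It needs no invertibility, ergodicity or rate of mixing, and it shows that the exponent $1/d$ is never attained on a closed connected manifold. Theorem 2 matches the bound up to logarithms with a single, finitely smooth latent map. This map approximates the window statistics and the spectrum of every bounded stationary target with absolutely continuous spectrum, and only the decoder depends on the target.

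## 2 Results

We call a power spectrum *broadband* if it has a nonzero absolutely continuous part. Definitions and formal statements are in Section 4, and the proofs are in the appendices.

### 2.1 Broadband spectra force polynomial growth

Under the hypotheses of Theorem 1, a broadband output requires
$$G(N)\ge (N/\log^2N)^{1/(d-1)}\quad\text{for infinitely many }N.$$
Conservation laws, damping and the choice of discretization cannot remove this growth.

The mechanism is a count. A broadband signal has at least of order $N$ distinguishable histories of length $N$. A model with sensitivity $G$ has at most of order $G^d$ of them. On a connected state space one dimension is lost. If growth is sublinear, then a positive proportion of states lie on a curve of macroscopic size whose points all have nearly the same future over some long window.

### 2.2 One latent map for all targets

The matching model consists of $d-1$ oscillators of fixed frequency, which modulate the frequency of one further oscillator:
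$$F(x,y)=(x+\alpha,\;y+\varphi(x)),\qquad (x,y)\in\mathbb T^{d-1}\times\mathbb T. \tag{1}$$
Its Jacobians over $N$ steps, and their inverses, are $O\big((N\log^4N)^{1/(d-1)}\big)$. A suitable decoder reproduces the following to any prescribed accuracy, along every rollout:

- the target's statistics on windows of a prescribed length, including its invariant measure;
- its power spectrum, if that spectrum is absolutely continuous;
- its joint laws of a prescribed order at all lags simultaneously, if the target is mixing of all orders.

If the target's attractor embeds linearly in $\mathbb R^d$, the same model also forecasts accurately over a prescribed finite horizon.

### 2.3 The Lorenz attractor and the hybridizable integrator

The SRB measure of the classical Lorenz attractor has exponential decay of correlations for Hölder observables [17]. The sampled Lorenz signal therefore has a nonzero, absolutely continuous spectrum. By Corollary 3, the least gradient exponent of a $d$-dimensional deterministic model that approximates this spectrum closely in total variation is exactly $1/(d-1)$.

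For $d\ge3$, Proposition 4 realizes (1) in the scheme of [1] with $d$ angular channels. With 64 channels, the latent size used there, the factor $(N\log^4N)^{1/63}$ is about $1.5$ at $N=10^7$. The constant that multiplies this factor is not estimated here.

## 3 Discussion

For deterministic models, uniformly bounded sensitivity is incompatible with a broadband spectrum. Exponential sensitivity is also unnecessary. The cost is a power of the horizon, and enlarging the latent state makes that power as small as desired. It follows that accurate short forecasts, histograms and power spectra do not together certify that a learned model has a positive Lyapunov exponent.

The results have several limits. The map (1) has zero entropy, so it does not reproduce the target's entropy or Lyapunov exponents. Its decoder is essentially a table of trajectory segments, and the output passes from one segment to another at a small fraction of the time steps. The decoder's Lipschitz constant is independent of the horizon but may be very large. We do not show that training finds this model. The lower bound concerns the worst initial state in a region, along a subsequence of horizons, and it uses the spectrum at unlimited frequency resolution. It does not apply to models driven by noise.

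Two questions are not settled here. One is the correct power of the logarithm. The other is whether a $C^\infty$ model with a broadband spectrum can have an exponent below one.

## 4 Methods

A *$d$-dimensional model* consists of a continuous map $F$ of a Riemannian $d$-manifold, such as $\mathbb R^d$ or $\mathbb T^d$, and a continuous decoder $D$ with values in $\mathbb R^p$:
$$z_{n+1}=F(z_n),\qquad Y_n=D(z_n).$$
It comes with an $F$-invariant probability measure $\mu$ and a *trapping region* $\mathcal K$. By this we mean a compact set with $F(\mathcal K)\subset\mathcal K$ and $\operatorname{supp}\mu\subset\mathcal K$, inside which any two points of $\operatorname{supp}\mu$ are joined by a path of length at most some $\ell_0<\infty$.

One may take for $\mu$ any limit of the empirical measures of a bounded rollout. A closed connected manifold is a trapping region. In $\mathbb R^d$, so is the closure of the forward orbit of a ball containing $\operatorname{supp}\mu$, whenever that orbit is bounded.

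The *sensitivity* of the model is
$$G(N)=\max_{0\le n\le N}\operatorname{Lip}\big(D\circ F^n|_{\mathcal K}\big).$$
For a $C^1$ model on a convex body or a closed manifold, this is the largest norm of $\partial Y_n/\partial z_0$ for $n\le N$.

The *power spectrum* of a stationary process $X$ in $\mathbb R^p$ is the matrix-valued measure $\sigma_X$ on $\mathbb T=\mathbb R/\mathbb Z$ defined by
$$\operatorname{Cov}(X_n,X_0)=\int e^{2\pi in\omega}\,d\sigma_X(\omega).$$
We write $\|\cdot\|_{\rm TV}$ for the sum of the total variations of the entries. The output $Y$ is stationary when $z_0\sim\mu$. Laws of finite tuples are compared in the Wasserstein-1 distance $\mathsf W$, taken with respect to the maximum of the Euclidean distances between entries.

**Theorem 1 (Necessary gradient growth).** *Let $d\ge2$. If the spectrum $\sigma_Y$ of a $d$-dimensional model has a nonzero absolutely continuous part, then*
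$$\sum_{j\ge0}2^{-j}G(2^j)^{d-1}=\infty. \tag{2}$$
*In particular, $G(N)^{d-1}\ge N/\log^2N$ for infinitely many $N$.*

**Remark 1.** The Jacobian $\partial Y_n/\partial z_0$ carries the gradient to an encoder trained end to end. It also appears among the parameter gradients. For a residual update $z\mapsto z+V(z+b)$ with input bias $b$, one has $\partial z_n/\partial b=\partial z_n/\partial z_0-I$.

**Theorem 2 (A universal model with optimal growth).** *For every $d\ge2$ there is a volume-preserving, uniquely ergodic diffeomorphism $F$ of $\mathbb T^d$, analytic for $d=2$ and $C^{d-2}$ for $d\ge3$, such that*
$$\max_{|n|\le N}\|\nabla F^n\|_\infty\le C_d\,(N\log^4N)^{1/(d-1)}\qquad(N\ge2), \tag{3}$$
*and which has the following property. Let $X$ be a bounded stationary process in $\mathbb R^p$, let $w\ge1$ and let $\varepsilon>0$. There is a trigonometric polynomial $D:\mathbb T^d\to\mathbb R^p$ such that the output $Y$, with $z_0$ uniformly distributed, satisfies all of the following.*

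*(a) The laws of $(Y_1,\dots,Y_w)$ and $(X_1,\dots,X_w)$ are within $\varepsilon$ in $\mathsf W$.*

*(b) If $\sigma_X$ is absolutely continuous, then $\|\sigma_Y-\sigma_X\|_{\rm TV}\le\varepsilon$.*

*(c) If $X$ is mixing of all orders, then the laws of $(Y_{n_1},\dots,Y_{n_w})$ and $(X_{n_1},\dots,X_{n_w})$ are within $\varepsilon$ in $\mathsf W$ for all $n_1<\dots<n_w$.*

*(d) Suppose also that a continuous self-map $T$ of a compact set $\Lambda\subset\mathbb R^p$ is given, and that some linear map $\mathbb R^p\to\mathbb R^d$ is injective on $\Lambda$. Then $D$ can be chosen together with a linear encoder $E$, taken modulo $\mathbb Z^d$, so that $|D(F^nE\xi)-T^n\xi|\le\varepsilon$ for all $\xi\in\Lambda$ and $0\le n\le w$.*

By unique ergodicity, the laws and covariances in (a)–(c) are the time averages along the rollout from *every* initial state.

**Corollary 3 (The optimal exponent).** *Let $d\ge2$, let $X$ be bounded and stationary with absolutely continuous spectrum, and let $0<\varepsilon<\|\sigma_X\|_{\rm TV}$. Among all $d$-dimensional models with $\|\sigma_Y-\sigma_X\|_{\rm TV}\le\varepsilon$,*
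$$\min\ \limsup_{N\to\infty}\frac{\log G(N)}{\log N}=\frac1{d-1}.$$
*The minimum is unchanged if the models must also satisfy (a).*

On a uniform mesh of size $h$, with the local nonlinearity used in [1], the hybridizable integrator is the recursion
$$u_n=\lambda_n+\tfrac h6(2J_n+J_{n+1}),\quad \lambda_{n+1}=\lambda_n+\tfrac h2(J_n+J_{n+1}),\quad J_{n+1}=J_n+h\,\mathcal N(u_n,J_n,J_{n+1}). \tag{4}$$
Here $u_n$ is a cell value, $J_n$ is a nodal velocity, and $\lambda_n$ equals the mortar variable at the ends of rollout domains (Appendix B.2).

**Proposition 4 (Realization in the hybridizable integrator).** *Let $d\ge3$ and $h>0$. There is a nonlinearity $\mathcal N$ with $d$ channels, $\mathbb Z^d$-periodic in $u$ and with bounded first derivatives, such that the following hold.*

1. *The scheme (4) is uniquely solvable, and $J_n$ stays bounded.*
2. *The variable $z_n=\lambda_n+\frac h2J_n$, taken modulo $\mathbb Z^d$, evolves by the map $F$ of Theorem 2.*
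3. *The derivative of $z_n$ with respect to each sine or cosine coefficient of the functions $\psi_l$ in (8) has norm at most $2$, for every $n$.*
4. *Keeping only $O(\log N)$ of these sinusoids changes $z_0,\dots,z_N$ by $O(N^{-1}\log^2N)$.*

**Remark 2.** The full state $(\lambda,J)$ of (4) has dimension $2d$. For this scheme with $d$ channels, our results therefore place the optimal exponent between $1/(2d-1)$ and $1/(d-1)$.

## Appendix A. Fundamentals

We write $e(t)=e^{2\pi it}$ and $k=d-1$. On a torus, $\|v\|$ is the distance to $0$ in the maximum norm. Intervals of times or scales are intervals of integers. The constants $c,C>0$ may change from line to line.

### A.1 Spectral measures

Let $F$ be invertible and measure-preserving. For $a,b\in L^2$ there is a complex measure $\sigma[a,b]$ on $\mathbb T$ with $\langle a\circ F^n,b\rangle=\int e(n\omega)\,d\sigma[a,b]$. It is sesquilinear in $(a,b)$ and absolutely continuous with respect to $\sigma[a,a]$, and
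$$\|\sigma[a,b]\|_{\rm TV}\le\|a\|_2\|b\|_2. \tag{5}$$
A measure with square-summable Fourier coefficients is absolutely continuous, and its total variation is at most their $\ell^2$ norm.

### A.2 Scales of a badly approximable rotation

Let $\alpha=(2^{1/d},2^{2/d},\dots,2^{k/d})$. The numbers $1,\alpha_1,\dots,\alpha_k$ form a basis of a real number field. Hence there is $c_0>0$ such that
$$\|m\cdot\alpha\|\ge c_0|m|_\infty^{-k},\qquad \|j\alpha\|\ge c_0|j|^{-1/k} \tag{6}$$
for all nonzero $m\in\mathbb Z^k$ and $j\in\mathbb Z$ [18, Ch. II]. The second inequality implies:

**(S)** For $a\ge1$, a ball of radius $2^{2-a}$ in $\mathbb T^k$ contains at most $C$ points $j\alpha$ with $|j|\le2^{ka}$.

For $v\in\mathbb T^k$ and a *scale* $l\ge1$, define
$$[v]_l=\min_{j\in\mathbb Z}\max\big(2^{-kl}|j|,\ 2^l\|v-j\alpha\|\big).$$
Then $[v]_{l+1}\le2[v]_l$, and $[v]_l>0$ for $v\ne0$. Fix $0<\delta<2^{-k}$ with $4\delta(2\delta)^{1/k}<c_0$. We call $v$ *quiet* at scale $l$ if $[v]_l\le\delta$, and *active* otherwise. An integer $j$ for which the maximum above is at most $\delta$ is a *witness*.

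**Lemma 5 (Quiet scales).**

*(i) If $v$ is quiet on $[a,b]$, then $\|v-j\alpha\|\le2^{-b}$ for some $|j|\le2^{ka}$.*

*(ii) For $n\ne0$, the point $n\alpha$ has a last active scale $L\ge1$, and $|n|\le2^{kL}$.*

*(iii) Let $Z\subset[1,L]$ be a union of at most $r$ intervals. The points that are quiet on $Z$ can be covered by $C^r2^{k(L-|Z|)}$ balls of radius $2^{-L}$.*

*Proof.* Let $j$ and $j'$ be witnesses at scales $l$ and $l+1$. Then $|j-j'|\le2\delta2^{k(l+1)}$ and $\|(j-j')\alpha\|\le2\delta2^{-l}$. By (6) and the choice of $\delta$, we get $j=j'$. So one witness serves a whole interval of quiet scales, which gives (i).

The integer $n$ is a witness for $n\alpha$ at all large scales. Let $L$ be the last active scale, with $L=0$ if there is none. Then $n$ is a witness at scale $L+1$, so $1\le|n|\le\delta2^{k(L+1)}<2^{kL}$. This gives (ii).

For (iii), start with one ball of radius $1$ and pass through the scales in order. At a scale outside $Z$, replace each ball by $2^k$ balls of half the radius. On reaching a maximal interval $[a,b]$ of $Z$, the balls have radius $2^{1-a}$. By (i) and (S), the points of such a ball that are quiet on $[a,b]$ lie in at most $C$ balls of radius $2^{-b}$. ∎

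**Lemma 6 (Frequencies at each scale).** *For each $l\ge1$ there is a set $\mathcal M_l\subset\mathbb Z^k$ with at most $d^2$ elements such that $|m|_\infty\le C2^l$ and $\|m\cdot\alpha\|\le C2^{-kl}$ for $m\in\mathcal M_l$, and*
$$\max_{m\in\mathcal M_l}\|m\cdot v\|\,\|m\cdot v'\|\ge c\,[v]_l[v']_l\qquad(v,v'\in\mathbb T^k). \tag{7}$$
*The constants do not depend on $l$.*

*Proof.* The vectors $\big(2^{-l}m,\,2^{kl}(m\cdot\alpha-r)\big)$, with $(m,r)\in\mathbb Z^{k}\times\mathbb Z$, form a lattice of covolume $1$. By (6), its nonzero vectors have norm at least $\min(1,c_0)$. By Mahler's compactness criterion [19], it has a basis $b_1,\dots,b_d$ bounded independently of $l$. The basis matrix has determinant $\pm1$, so its inverse is also bounded. The corresponding pairs $(m_i,r_i)$ form a basis of $\mathbb Z^d$. Let $\mathcal M_l$ consist of the $m_i$ and the sums $m_i+m_{i'}$ with $i<i'$. The two upper bounds follow.

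Lift $v$ to $\mathbb R^k$ and write $m_i\cdot v=a_i+\tau_i$, with $a_i\in\mathbb Z$ and $|\tau_i|=\|m_i\cdot v\|$. There is $(v_0,j)\in\mathbb Z^k\times\mathbb Z$ with $m_i\cdot v_0+r_ij=a_i$ for all $i$. Then
$$b_i\cdot\big(2^l(v-v_0-j\alpha),\ 2^{-kl}j\big)=\tau_i .$$
Hence $[v]_l\le C\max_i\|m_i\cdot v\|$.

Let $m_i$ attain this maximum $\beta$ for $v$, and let $m_{i'}$ attain the maximum $\beta'$ for $v'$. If $\|m_i\cdot v'\|\ge\beta'/2$, take $m=m_i$. If $\|m_{i'}\cdot v\|\ge\beta/2$, take $m=m_{i'}$. Otherwise $i\ne i'$, and we take $m=m_i+m_{i'}$. In each case $\|m\cdot v\|\|m\cdot v'\|\ge\beta\beta'/4$. ∎

## Appendix B. Discrete model form

### B.1 The latent map

For $d=2$, take $\varphi(x)=x$ in (1). This is the classical skew shift. It satisfies $F^n(x,y)=(x+n\alpha,\,y+\varphi_n(x))$ with $\varphi_n(x)=nx+n(n-1)\alpha/2$, so (3) holds.

For $d\ge3$ we choose $\varphi$ at random. The use of random cocycles to obtain Lebesgue spectrum goes back to Helson and Parry [12]. Let $\zeta_{l,m}$, for $l\ge1$ and $m\in\mathcal M_l$, be independent complex variables whose real and imaginary parts are independent standard Gaussians. Put $A_l=l^{3/k}$ and
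$$\psi_l(x)=A_l\sum_{m\in\mathcal M_l}\operatorname{Re}\big(\zeta_{l,m}\,e(m\cdot x)\big),\qquad \varphi_n(x)=\sum_{l\ge1}\big(\psi_l(x+n\alpha)-\psi_l(x)\big),\qquad\varphi=\varphi_1. \tag{8}$$
By Borel–Cantelli, almost surely there is $C$ with $|\zeta_{l,m}|\le Cl^{1/k}$ for all $l,m$. Lemma 6 then gives, for integers $0\le s\le k-1$,
$$\|\psi_l(\cdot+n\alpha)-\psi_l\|_{C^s}\le C\,l^{4/k}\,2^{sl}\min\big(1,|n|2^{-kl}\big). \tag{9}$$
So the series converges in $C^{k-1}=C^{d-2}$. The map (1) is a volume-preserving diffeomorphism, and $F^n(x,y)=(x+n\alpha,\,y+\varphi_n(x))$ for all $n\in\mathbb Z$.

Sum (9) with $s=1$, splitting the sum where $2^{kl}$ passes $N$. Since $k\ge2$, each part is $O(N^{1/k}\log^{4/k}N)$ for $|n|\le N$. This proves (3).

### B.2 The hybridizable integrator

On a rollout domain, the first mixed equation of [1] reads $(J,v)+(u,v')=\lambda_+v(t_+)-\lambda_-v(t_-)$, where $\lambda_\pm$ are the mortars. Testing with the hat function at an interior node $n$ gives
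$$u_{n-1}+\tfrac h6(J_{n-1}+2J_n)=u_n-\tfrac h6(2J_n+J_{n+1}).$$
Call the common value $\lambda_n$. At the two end nodes, the same test identifies the one-sided expression with the mortar. Testing the second mixed equation, $(J',q)=(\mathcal N,q)$, on a single cell completes (4).

**Proof of Proposition 4.** The first two equations of (4) give
$$z_n=u_n+\tfrac h6(J_n-J_{n+1}),\qquad z_{n+1}=z_n+hJ_{n+1}.$$
Let $V(x,y)=(\alpha,\varphi(x))$, and set
$$\mathcal N(u,J,J')=h^{-2}\,V\big(u+\tfrac h6(J-J')\big)-h^{-1}J .$$
The third equation of (4) becomes $J_{n+1}=V(z_n)/h$, where $z_n=\lambda_n+\frac h2J_n$ is already known. So the solution is unique, $J_n$ is bounded, and $z_{n+1}=z_n+V(z_n)=F(z_n)$.

By (8), the derivative of $\varphi_n$ with respect to one coefficient is a difference of two values of a sine or cosine, so it is at most $2$ in absolute value. Finally, discard the scales $l>\lceil2k^{-1}\log_2N\rceil$. By (9) with $s=0$, this changes $\varphi_n$ by $O(N^{-1}\log^2N)$ for $n\le N$. ∎

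## Appendix C. Proofs of theoretical results

### C.1 Necessary gradient growth

Assume the hypotheses of Theorem 1, and assume that every $G(N)$ is finite, since otherwise (2) is trivial. By Appendix A.1, some component $f$ of $D$ has a spectral measure with a nonzero absolutely continuous part. After centering and rescaling, $\int f\,d\mu=0$ and $|f|\le1$ on $\mathcal K$. This changes $G$ by a constant factor. Put $f_n=f\circ F^n$ and
$$\rho_N(z,z')=\Big(\frac1N\sum_{n=1}^N|f_n(z)-f_n(z')|^2\Big)^{1/2}\le G(N)\operatorname{dist}(z,z').$$

We first show that small $\rho_N$-balls carry mass $O(1/N)$. Counting such balls is the idea behind slow entropy [13], and the spectral step resembles arguments in [7, 14]. If $F$ is not invertible, we work on the natural extension of $(F,\mu)$ and pull back subsets of $\mathcal K$ to it.

**Lemma 7 (Small balls).** *There are $\epsilon_0>0$, an invariant set $I$ with $\mu(I)>0$, and sets $\mathcal T_N$ with the following properties. Almost every point of $I$ lies in $\mathcal T_N$ for all large $N$. For every $z'\in\mathcal K$,*
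$$\mu\big(\mathcal T_N\cap\{\rho_N(\cdot,z')\le\epsilon_0\}\big)\le C/N .$$

*Proof.* Choose a Borel set $S\subset\mathbb T$ with $a=\sigma[f,f](S)>0$ on which $\sigma[f,f]\le B\,d\omega$ for some finite $B$. Let $g$ be the spectral projection of $f$ onto $S$, and let $g_n=g\circ F^n$. Then $\langle f,g\rangle=a$ and $\sigma[g,g]\le B\,d\omega$.

By Birkhoff's theorem, the averages
$$P_N=\frac1N\sum_{n=1}^Nf_n\bar g_n,\qquad R_N=\frac1N\sum_{n=1}^N|g_n|^2$$
converge almost everywhere to invariant functions $P$ and $R$, with $\int P\,d\mu=a$. For large $b$, the set $I=\{|P|>a/2,\ R<b^2\}$ therefore has positive measure. Put $\mathcal T_N=\{|P_N|>a/2,\ R_N<b^2\}$ and $\epsilon_0=a/(4b)$.

On the set in the statement, Cauchy–Schwarz gives $\big|N^{-1}\sum_{n=1}^N f_n(z')\bar g_n\big|\ge a/4$. The squared $L^2(\mu)$ norm of this average is at most $BN^{-2}\sum_n f_n(z')^2\le B/N$. Chebyshev's inequality finishes the proof. ∎

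**Proof of Theorem 1.** Suppose that the series (2) converges. We show that $G$ then grows at least linearly, which is a contradiction. Fix $\epsilon>0$ with $8\epsilon\le\epsilon_0$ and $2\epsilon\le\operatorname{diam}f(\operatorname{supp}\mu)$, and put $\eta=\epsilon^2$. Below, $N$, $N_0$ and $H$ are powers of two.

*Step 1: few states share their future with many others.* Let $\mathcal S_N\subset\mathcal K$ be an $r$-net of $\mathcal K$, where $r=\epsilon/G(N)$, with $|\mathcal S_N|\le CG(N)^d$. Define the closed set
$$\mathcal B_N=\Big\{z\in\mathcal K:\ \#\{z'\in\mathcal S_N:\rho_N(z,z')\le4\epsilon\}\ge\frac{G(N)}{3G(0)}\Big\}.$$
Two points of $\mathcal B_N$ at $\rho_N$-distance greater than $8\epsilon$ count disjoint subsets of $\mathcal S_N$. Hence $\mathcal B_N$ is covered by $CG(N)^{d-1}$ closed $\rho_N$-balls of radius $8\epsilon$. Lemma 7 gives
$$\mu(\mathcal B_N\cap\mathcal T_N)\le CG(N)^{d-1}/N .$$
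By Borel–Cantelli, almost every point of $I$ lies in only finitely many $\mathcal B_N$.

Let $\mu_I=\mu(\,\cdot\mid I)$, which is invariant. Fix $N_0$ so large that $\mathcal B=\bigcup_{N\ge N_0}\mathcal B_N$ has $\mu_I(\mathcal B)<\eta/100$. By Birkhoff's theorem and Markov's inequality, there is $z_0\in\operatorname{supp}\mu\setminus\mathcal B$ whose orbit $z_t=F^tz_0$ visits $\mathcal B$ with frequency less than $\eta/50$. Let $\mathcal E=\{t\ge0:z_t\in\mathcal B\}$. For all large $H$,
$$|\mathcal E\cap[0,2H]|\le\eta H/20. \tag{10}$$
Fix such an $H\ge N_0$, and put $\tau=\epsilon/G(2H)$.

*Step 2: a quantity that must decrease.* Let $s(t)$ be the least length of a path in $\mathcal K$ from $z_0$ to a point $z$ with $|f_t(z)-f_t(z_0)|\ge\epsilon$. Since $f_t$ has the same law as $f$, such a point exists in $\operatorname{supp}\mu$. The minimum is attained by compactness, and $0<s(t)\le\ell_0$.

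We claim that if $t\le H$, $t\notin\mathcal E$ and $N_0\le N\le H$, then
$$\#\{t'\in(t,t+N]:\ s(t')<s(t)-\tau\}>\eta N. \tag{11}$$

Suppose not, and let $\gamma$ be a minimizing path for $s(t)$. Consider $t'\in(t,t+N]$ with $s(t)\le s(t')+\tau$. On the part of $\gamma$ within length $s(t')$ of $z_0$, we have $|f_{t'}-f_{t'}(z_0)|\le\epsilon$. The rest of $\gamma$ has length at most $\tau$, so $|f_{t'}-f_{t'}(z_0)|\le2\epsilon$ on all of $\gamma$. At the remaining times, of which there are at most $\eta N$, this difference is at most $2$. Therefore
$$\rho_N(z_t,z)^2\le4\epsilon^2+4\eta\le9\epsilon^2\qquad\text{for all }z\in F^t\gamma .$$

The set $F^t\gamma$ is connected. It contains $z_t$ and a point at which $f$ differs from $f(z_t)$ by at least $\epsilon$. That point is at distance at least $\epsilon/G(0)$ from $z_t$. So $F^t\gamma$ contains points at distances $0,3r,6r,\dots$ from $z_t$, at least $G(N)/(3G(0))$ of them. Their nearest points in $\mathcal S_N$ are distinct, and each is within $\rho_N$-distance $4\epsilon$ of $z_t$. Thus $z_t\in\mathcal B_N$, contrary to $t\notin\mathcal E$. This proves (11).

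*Step 3: a long decreasing chain.* For $t\le H$ outside $\mathcal E$, let $N(t)$ be the smallest power of two $N\ge N_0$ with $|\mathcal E\cap(t,t+N]|\le\eta N$. By (10), $N(t)\le H$. By (11), there is $t'\in(t,t+N(t)]\setminus\mathcal E$ with $s(t')<s(t)-\tau$. Start at $t=0$ and repeat the step $t\mapsto t'$ until the time exceeds $H$.

Call a step *long* if $N(t)>N_0$. By minimality of $N(t)$, the interval $(t,t+N(t)]$ of a long step contains more than $\eta N(t)/2$ elements of $\mathcal E$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. By (10), the intervals of the long steps therefore cover at most $(4/\eta)(\eta H/20)=H/5$ times.

The other steps have length at most $N_0$, so there are at least $4H/(5N_0)$ of them. Every step lowers $s$ by more than $\tau$. Hence
$$\ell_0\ge\frac{4H}{5N_0}\cdot\frac{\epsilon}{G(2H)}.$$
So $G(2H)\ge cH$ for all large $H$. Since $d\ge2$, the series (2) diverges, a contradiction.

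The last assertion of the theorem follows from $\sum j^{-2}<\infty$. ∎

### C.2 Decorrelation of the latent map

The next lemma is the main estimate of the construction. If $n\alpha$ and $v$ are active at nearby scales, the integrand below is very small. Otherwise they must take turns being active, and each change of turn forces a stretch of scales at which both are quiet. Such pairs are rare.

**Lemma 8 (Summability over scales).** *For $t>0$, the quantity*
$$\Sigma(t)=\sum_{n\ne0}\int_{\mathbb T^k}\exp\Big(-t\sum_{l\ge1}A_l^2\,[n\alpha]_l^2\,[v]_l^2\Big)\,dv$$
*is finite, and it decreases to $0$ as $t\to\infty$.*

*Proof.* Let $s_l=\lceil2k^{-1}\log_2l\rceil$, so that $2^{-ks_l}\le l^{-2}$ and $2^{-s_l}\ge l^{-2/k}/2$. Fix $n\neq0$ and $v$, and let $L$ be the last active scale of $n\alpha$. Call a scale *active* if at least one of the two points $n\alpha,v$ is active there.

Call an active scale $l$ *hot* if $[n\alpha]_l[v]_l>\delta^22^{-s_l}$. At a hot scale,
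$$A_l^2[n\alpha]_l^2[v]_l^2\ge\delta^4l^{2/k}/4. \tag{12}$$
If $l$ is not hot and one point is active there, the other point satisfies $[\,\cdot\,]_l\le\delta2^{-s_l}$. That other point is then quiet on $[l,l+s_l]$.

Call an active scale $l$ a *handover* if it is not hot and both points are quiet on its *gap* $(l,l+s_l]$. *Mark* the hot scales and the handovers in $[1,L]$. If $L$ is not hot, it is a handover by the previous paragraph, so $L$ is always marked. Gaps contain no marks and are therefore pairwise disjoint.

In each run of consecutive unmarked scales in $[1,L]$, one of the two points is quiet throughout. Indeed, at each active scale of the run exactly one point is active. If both points occurred, there would be successive active scales $l<l'$ in the run that belong to different points. Then $l'>l+s_l$, so $l$ would be a handover.

Define the *pattern* of $(n,v)$ to consist of:

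- the set of marks, say $r\ge1$ in number;
- the type of each mark, hot or handover;
- for each mark, the name of a point that is quiet throughout the possibly empty unmarked run before it.

Fix a pattern, and let $S$ be the total length of its gaps. Put $L^*=L+s_L$ if the last mark $L$ is a handover, and $L^*=L$ otherwise. The pattern prescribes sets $Z_1,Z_2\subset[1,L^*]$ on which $n\alpha$ and $v$ respectively are quiet. Each consists of the runs assigned to that point together with all gaps, and is a union of at most $r+1$ intervals. Every unmarked scale in $[1,L^*]$ lies in at least one of the two sets, and every gap lies in both. Hence
$$|Z_1|+|Z_2|\ge L^*-r+S .$$

By Lemma 5(ii), Lemma 5(iii) and (S), at most $C^{r+2}2^{k(L^*-|Z_1|)}$ values of $n$ occur with this pattern. By Lemma 5(iii), the values of $v$ that occur lie in a set of measure at most $C^{r+2}2^{-k|Z_2|}$. The product of these two bounds is at most $C_1^r2^{-kS}$, where $C_1$ depends only on $d$.

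Bound the integrand by using (12) at every hot mark, and sum over patterns. Each scale is either unmarked or carries one of two types and one of two names. Therefore
$$\Sigma(t)\le\prod_{l\ge1}\Big(1+2C_1\,l^{-2}+2C_1\,e^{-t\delta^4l^{2/k}/4}\Big)<\infty .$$
The sum in the exponent is positive for $v\ne0$, so $\Sigma(t)\to0$ by dominated convergence. ∎

For $m\in\mathbb Z^k$ and $q\in\mathbb Z$, put
$$c_n(m,q)=\int_{\mathbb T^k}e\big(m\cdot x+q\varphi_n(x)\big)\,dx,\qquad \mathcal R(m,q)=\sum_{n\ne0}|c_n(m,q)|^2 .$$

**Lemma 9 (Asymptotically white phases).** *There are integers $Q_i\to\infty$ such that the following holds for $d=2$, and almost surely for $d\ge3$. For all $m\in\mathbb Z^k$ and $q\ne0$,*
$$\mathcal R(m,q)<\infty\qquad\text{and}\qquad\lim_{i\to\infty}\mathcal R(m,qQ_i)=0. \tag{13}$$
*Moreover, $F$ is uniquely ergodic.*

*Proof.* For $d=2$, $c_n(m,q)$ vanishes unless $m+qn=0$, so (13) holds with $Q_i=i$.

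For $d\ge3$, the difference $\varphi_n(x+v)-\varphi_n(x)$ is a centered Gaussian variable. By (7) and $|e(t)-1|\ge4\|t\|$, its variance is
$$V_n(v)=\sum_lA_l^2\sum_{m'\in\mathcal M_l}|e(nm'\cdot\alpha)-1|^2\,|e(m'\cdot v)-1|^2\ \ge\ c\sum_lA_l^2[n\alpha]_l^2[v]_l^2 .$$
Expanding the square gives
$$\mathbb E|c_n(m,q)|^2=\int e(m\cdot v)\,e^{-2\pi^2q^2V_n(v)}\,dv .$$
Hence $\mathbb E\,\mathcal R(m,q)\le\Sigma(cq^2)<\infty$. Choose $Q_i$ with $\Sigma(cQ_i^2)\le2^{-i}$. Then $\sum_i\mathcal R(m,qQ_i)$ has finite expectation. There are countably many pairs $(m,q)$, so (13) holds almost surely.

The correlations of a character $e(m\cdot x+qy)$ with $q\ne0$ have modulus $|c_n(0,q)|$. Its spectral measure is therefore absolutely continuous, so it is orthogonal to every invariant function. Invariant functions thus depend only on $x$, and they are constant because the rotation by $\alpha$ is ergodic. Finally, a continuous circle extension of a uniquely ergodic system is uniquely ergodic whenever the product measure is ergodic [20]. ∎

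From now on, fix a realization of $F$ that satisfies (3), (9) and Lemma 9. For a function $a$ on $\mathbb T^k\times\mathbb T$, write $a^Q(x,y)=a(x,Qy)$.

**Lemma 10 (Flat cross-spectra).** *If $a,b\in L^2(\mathbb T^k\times\mathbb T)$ have zero mean in the second variable, then $\sigma[a^{Q_i},b^{Q_i}]\to\langle a,b\rangle\,d\omega$ in total variation.*

*Proof.* The map $a\mapsto a^Q$ is an isometry. By (5), it suffices to treat characters $a=e(m\cdot x+qy)$ and $b=e(m'\cdot x+q'y)$ with $q,q'\ne0$. If $q\ne q'$, both measures vanish. If $q=q'$, their zeroth Fourier coefficients agree, and the remaining coefficients of their difference have squared $\ell^2$ norm $\mathcal R(m-m',qQ_i)$. This tends to $0$ by (13). ∎

### C.3 The decoder

The phases $Qy_n$ are nearly pairwise independent, but they are not jointly independent. We pass them through a random table, as in the hashing construction of Wegman and Carter [15].

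**Lemma 11 (Random tables).** *Let $\nu$ be a compactly supported probability measure on a finite-dimensional normed space, let $w\ge1$ and let $\kappa>0$. For all large $K$ there is a step function $\Gamma:\mathbb T\to\operatorname{supp}\nu$ with the following property. If $1\le r\le w$, the points $t_1,\dots,t_r\in\mathbb T$ have mutual distances greater than $1/K$, and $\xi$ is uniform on $\mathbb T$, then the law of $(\Gamma(\xi+t_1),\dots,\Gamma(\xi+t_r))$ is within $\kappa$ of $\nu^{\otimes r}$ in $\mathsf W$.*

*Proof.* Draw independent samples $\Xi_j\sim\nu$ for $j\in\mathbb Z/K\mathbb Z$, and set $\Gamma=\Xi_j$ on $[j/K,(j+1)/K)$. Condition on the fractional part of $K\xi$. The tuple then equals $(\Xi_{j+i_1},\dots,\Xi_{j+i_r})$, where $j$ is uniform and the residues $i_1,\dots,i_r$ are distinct. By convexity of $\mathsf W$, it suffices to treat each such choice of residues.

Take a finite $\kappa/4$-net, in the uniform norm, of the 1-Lipschitz functions on $(\operatorname{supp}\nu)^r$ that vanish at a fixed point. For $\phi$ in the net, the average $K^{-1}\sum_j\phi(\Xi_{j+i_1},\dots,\Xi_{j+i_r})$ has expectation $\int\phi\,d\nu^{\otimes r}$. Changing one sample changes it by $O(1/K)$. By McDiarmid's inequality [21], it deviates by more than $\kappa/2$ with probability at most $2e^{-cK}$. There are $O(K^w)$ choices of $r$, residues and $\phi$, so for large $K$ some table works for all of them. ∎

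**Proof of Theorem 2.** The properties of $F$ were established in Appendix B.1 and Lemma 9. We construct the decoder by copying trajectory segments onto a Rokhlin tower, a standard device [16]. After an affine change of the output, assume $\mathbb EX_0=0$ and $|X_n|\le1$. Let $0<\eta<1$. The constants in $O(\cdot)$ below depend only on $w$ and $p$.

*Step 1: parameters.* If $X$ is mixing of all orders, choose an integer $\Delta\ge1$ with the following property. Whenever times $n_1<\dots<n_w$ are split into consecutive groups separated by more than $\Delta$, the joint law of the $X_{n_i}$ is within $\eta$ of the product of the laws of the groups.

Such a $\Delta$ exists. Otherwise, take a sequence of counterexamples with $\Delta\to\infty$. Pass to a subsequence in which the splitting is fixed and each difference $n_{i+1}-n_i$ is constant or tends to infinity. By mixing of all orders, both laws converge to the product of the laws of the clusters joined by constant differences, a contradiction. If $X$ is not mixing of all orders, put $\Delta=1$.

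Choose an integer $L\ge w\Delta/\eta$. If $\sigma_X$ is absolutely continuous, also require that its Fejér mean
$$\sigma_X^{(L)}=\frac1L\sum_{j,j'=0}^{L-1}e\big((j'-j)\omega\big)\,\mathbb E\big[X_jX_{j'}^{\mathsf T}\big]\,d\omega$$
be within $\eta$ of $\sigma_X$ in total variation. By Rokhlin's lemma, there is a Borel set $B\subset\mathbb T^k$ whose translates $B+j\alpha$, $0\le j<L$, are disjoint and have total measure $L|B|\ge1-\eta$. We call these translates the levels of the tower.

Apply Lemma 11 to the law $\nu$ of $(X_0,\dots,X_{L-1})$, with $\kappa=\eta/L$ and $K\ge4(wL)^2/\eta$. Subtract from the table its mean, which has norm at most $\kappa$. The resulting table $\Gamma=(\Gamma_0,\dots,\Gamma_{L-1})$ has mean zero and $|\Gamma_j|\le2$, and it satisfies the estimate of Lemma 11 with $2\kappa$ in place of $\kappa$. For $Q$ in the sequence $(Q_i)$, define
$$a_j(x,y)=\mathbf 1_B(x)\,\Gamma_j(y),\qquad D_Q=\sum_{j=0}^{L-1}a_j^Q\circ F^{-j}.$$
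Then $D_Q$ has mean zero and $|D_Q|\le2$.

*Step 2: joint laws.* Majorize the indicator of $\{t\in\mathbb T:\|t\|\le1/K\}$ by a trigonometric polynomial of mean at most $3/K$. By (13), for all large $Q$ in the sequence,
$$\big|\{x:\|Q\varphi_n(x)\|\le1/K\}\big|\le4/K\qquad\text{for every }n\ne0. \tag{14}$$

Fix any $n_1<\dots<n_w$. If $x+n_i\alpha$ lies in level $j_i$ of the tower, put $b_i=n_i-j_i$. Then
$$D_Q\big(F^{n_i}(x,y)\big)=\Gamma_{j_i}\big(Qy+Q\varphi_{b_i}(x)\big).$$
We discard three sets of points $x$.

1. Some $x+n_i\alpha$ lies outside the tower. This set has measure at most $w\eta$.
2. Some $x+n_i\alpha$ lies in one of the top $\Delta$ levels. This set has measure at most $w\Delta/L\le\eta$.
3. Some $b_i\ne b_{i'}$ satisfy $\|Q\varphi_{b_i}(x)-Q\varphi_{b_{i'}}(x)\|\le1/K$. The $b_i$ range over a fixed set of at most $wL$ integers, and $\varphi_b(x)-\varphi_{b'}(x)=\varphi_{b-b'}(x+b'\alpha)$. By (14), this set has measure at most $4(wL)^2/K\le\eta$.

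Fix any remaining $x$, and group the indices by the value of $b_i$. The intervals $[b,b+L)$ with $x+b\alpha\in B$ are disjoint, so the groups are consecutive. Because the second set was discarded, they are separated by more than $\Delta$. The variable $Qy$ is uniform on $\mathbb T$. By Lemma 11 and stationarity, the conditional law of the outputs given $x$ is within $2\kappa$ of the product of the target laws of the groups.

For consecutive times there is only one group. If $X$ is mixing of all orders, the product is within $\eta$ of the target's joint law. Averaging over $x$ gives (a) and (c) for $D_Q$, with error $O(\eta)$ uniformly in the times.

*Step 3: the spectrum.* Apply Lemma 10 to the components of the $a_j$. As $Q\to\infty$ along the sequence, the spectrum of the output $D_Q\circ F^n$ converges in total variation to
$$|B|\sum_{j,j'=0}^{L-1}e\big((j'-j)\omega\big)\Big(\int_{\mathbb T}\Gamma_j\Gamma_{j'}^{\mathsf T}\Big)\,d\omega .$$
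Each integral differs from $\mathbb E[X_jX_{j'}^{\mathsf T}]$ by $O(\kappa)$, and $|B|L^2\kappa\le\eta$. So the limit is within $O(\eta)$ of $L|B|\,\sigma_X^{(L)}$. If $\sigma_X$ is absolutely continuous, this is within $O(\eta)$ of $\sigma_X$. Thus (b) holds for $D_Q$ with error $O(\eta)$ when $Q$ is large.

*Step 4: smoothing and forecasts.* Replacing a decoder $D$ by $D'$ moves every $w$-point law by at most $w\|D-D'\|_2$, whatever the lags. By (5), it moves the spectrum by $O\big(\|D-D'\|_2(\|D\|_2+\|D'\|_2)\big)$. We may therefore replace $D_Q$ by a continuous $D'$ at arbitrarily small cost in (a)–(c).

For (d), take an open ball $U$ about $0\in\mathbb T^d$, so small that $U,FU,\dots,F^wU$ are disjoint. This is possible because $n\alpha\ne0$ in $\mathbb T^k$ for $n\ne0$. Scale the given linear map to an encoder $E$ that maps $\Lambda$ injectively into $U$. Prescribe
$$D''(F^nE\xi)=T^n\xi\quad(\xi\in\Lambda,\ 0\le n\le w),\qquad D''=D'\ \text{ outside }\textstyle\bigcup_{n=0}^wF^nU .$$
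These are continuous data on disjoint compact sets. Tietze's theorem extends them to a continuous $D''$, bounded independently of $U$. Since $F$ preserves volume, $\|D''-D'\|_2\to0$ as $U$ shrinks.

Finally, approximate the continuous decoder uniformly by a trigonometric polynomial. Taking $\eta$ and the approximation errors small enough gives (a)–(d). ∎

### C.4 The optimal exponent

**Proof of Corollary 3.** If $\sigma_Y$ were singular, we would have $\|\sigma_Y-\sigma_X\|_{\rm TV}\ge\|\sigma_X\|_{\rm TV}>\varepsilon$. So every admissible model has a broadband spectrum, and its exponent is at least $1/(d-1)$ by Theorem 1. The model of Theorem 2, with $\mathcal K=\mathbb T^d$ and Lebesgue measure, is admissible and satisfies (a). By (3), it has $G(N)\le C_d\operatorname{Lip}(D)\,(N\log^4N)^{1/(d-1)}$. ∎
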